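\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\m}{\mathfrak m}
\newcommand{\veps}{\varepsilon}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divergence}{div}

\title{Error estimates for spectral convergence of the graph Laplacian under a lower Ricci bound, uniformly through collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
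\maketitle

\begin{abstract}
We consider $n$ i.i.d.\ points in a space with Ricci curvature at least $-K$, dimension at most $N$ and bounded diameter. We prove that the eigenvalues and eigenvectors of the doubly stochastic Gaussian graph Laplacian converge to those of the Laplacian at the rate $O\big((\log n/n)^{1/(N+2)}\big)$, uniformly over all such spaces. No bound on volume, injectivity radius or sectional curvature is assumed. The space may be singular or collapsed, and its dimension is not used in building the graph. The Gaussian is the only radial kernel for which such uniformity is possible. For submanifolds observed through Euclidean distances, we replace the reach by a chord-arc constant and an integral norm of the second fundamental form. We also obtain a H\"older rate in the Cheeger--Colding theorem on the continuity of the spectrum under measured Gromov--Hausdorff convergence.
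\end{abstract}

\subsection*{Notation}
\begin{description}\setlength{\itemsep}{0pt}
\item[$(\M,d,\m)$] compact $\RCD(-K,N)$ space; $B(x,r)$ is an open ball in it.
\item[$\mu=p\,\m$] law of the data; $\alpha$ bounds $p$ and $1/p$, and $L_p$ is the Lipschitz constant of $\log p$.
\item[$\Lambda$] the number $K+L_p^2$.
\item[$X$, $\mu_n$] the sample $\{x_1,\dots,x_n\}$ and its empirical measure.
\item[$\varrho$, $A$] the observed distance and its distortion, see \eqref{eq:rho}.
\item[$h$, $\eta$] the bandwidth and the Gaussian kernel \eqref{eq:eta}.
\item[$a$, $w$, $P$] doubly stochastic scaling, kernel and Markov operator for $\mu$.
\item[$\Delta$, $\Delta_h$, $\Delta_\Gamma$] the local, the nonlocal and the graph Laplacian.
\item[$v(h)$, $\delta$] least mass of a ball of radius $h$, and the sampling error \eqref{eq:theta}.
\item[$Q_i$, $q_i$, $G$] cells of size $h$, their masses, and the envelope kernel \eqref{eq:G}.
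\item[$\|\cdot\|$, $\|\cdot\|_n$, $\|\cdot\|_\nu$] norms of $L^2(\mu)$, $L^2(\mu_n)$, $L^2(\nu)$; inner products are marked in the same way.
\end{description}

\section{Introduction}

Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} use the spectrum of a graph on a sample as a substitute for the spectrum of the space from which the sample was drawn. Garc\'ia Trillos, Gerlach, Hein and Slep\v{c}ev \cite{GGHS}, extending work of Burago, Ivanov and Kurylev \cite{BIK}, proved that on an $m$-dimensional submanifold the resulting error is of order $n^{-1/(2m)}$, up to logarithms. Their estimates display the geometry explicitly. The bandwidth $h$ must be small compared with the injectivity radius, the radius of sectional curvature and the reach, so that every ball of radius $h$ is nearly a Euclidean ball of known dimension.

The spectrum itself is far more robust than these hypotheses suggest. As conjectured by Fukaya \cite{Fuk} and proved by Cheeger and Colding \cite{CC3}, it is continuous under measured Gromov--Hausdorff convergence as soon as the Ricci curvature is bounded below and the dimension and diameter are bounded above; see also \cite{GMS}. This includes collapse, where some directions shrink and the dimension drops. Collapse is also a natural model for data whose apparent dimension depends on the scale. We therefore ask whether one graph Laplacian can recover the spectrum, at a uniform rate, on this entire class.

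The quantitative results that we know of all exclude collapse. For smooth densities and bounded geometry, the rate of \cite{GGHS} has been followed by $n^{-1/(m+4)}$ \cite{CGT} and $n^{-2/(m+4)}$ \cite{GLV}, again up to logarithms. Aino \cite{Aino} removed the reach while keeping bounds on sectional curvature and injectivity radius. The closest work is that of Inagaki \cite{Ina}, who treats manifolds with lower bounds on both Ricci curvature and volume, and their non-collapsed limits. On general metric measure spaces, the stability of nonlocal Laplacians is studied in \cite{BIK2} and its empirical version in \cite{Divol}. On a fixed space with a lower Ricci bound, nonlocal energies are known to converge to a dimension-dependent multiple of the Dirichlet energy \cite{GTy}.

We answer the question affirmatively, with the rate $(\log n/n)^{1/(N+2)}$. The graph has Gaussian weights, rescaled to be doubly stochastic. This normalization was introduced into manifold learning and analyzed on smooth spaces in \cite{MC,WR,ChL}. Neither choice is a matter of convenience here. Every non-Gaussian radial kernel fails on flat two-dimensional tori, and the diffusion maps normalization fails on planar convex bodies.

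The proof has two parts. The first is an exact identity for the doubly stochastic Gaussian operator, which expresses its bias through the Taylor remainder of a function along geodesics. It replaces all computations in normal coordinates. The second compares the graph with this operator, using one concentration estimate and no geometry beyond volume growth and the existence of geodesics.

\subsection{Graph construction}

Let $K\ge0$ and $1<N<\infty$. Let $(\M,d,\m)$ be a compact $\RCD(-K,N)$ space \cite{AGS,EKS}, not a point, where $\m$ is a probability measure of full support. This is the synthetic class of spaces with Ricci curvature at least $-K$ and dimension at most $N$. It contains the closed connected Riemannian manifolds with these bounds, and their compact limits. For suitable $K,N$ it also contains convex bodies, compact Alexandrov spaces, and quotients of its members by compact groups of measure-preserving isometries. A reader may keep a smooth manifold in mind, since the uniformity of the estimates is new in that case too.

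The points $x_1,\dots,x_n$, $n\geq3$, are i.i.d.\ with law $\mu=p\,\m$, where $1/\alpha\le p\le\alpha$ and $\log p$ is $L_p$-Lipschitz. We put $\Lambda=K+L_p^2$. We observe their mutual distances in a metric $\varrho$ with
\begin{equation}\label{eq:rho}
 d/A\le\varrho\le d .
\end{equation}
In all the main results except Theorem \ref{thm:ambient}, $\varrho=d$ and $A=1$. For $h>0$ let
\begin{equation}\label{eq:eta}
 \eta(x,y)=\exp\Big(-\frac{\varrho(x,y)^2}{4h^2}\Big).
\end{equation}
By Sinkhorn's theorem \cite{Sink} there are unique positive numbers $a_1,\dots,a_n$ such that the weights $w_{jl}=a_ja_l\eta(x_j,x_l)$ satisfy $\frac1n\sum_l w_{jl}=1$ for every $j$. These weights, loops included, define the graph $\Gamma$.

\subsection{Dirichlet forms and Laplacians}

The graph Laplacian and its Dirichlet form are
\[
 \Delta_\Gamma u(x_j)=\frac1{nh^2}\sum_{l}w_{jl}\big(u(x_j)-u(x_l)\big),\qquad b(u,u')=\langle u,\Delta_\Gamma u'\rangle_n .
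\]
No dimension, volume or density estimate appears in them. The limit operator $\Delta\geq 0$ is the self-adjoint operator on $L^2(\mu)$ associated with $D(f)=\int|\nabla f|^2d\mu$, that is,
\[
 \Delta f=-p^{-1}\divergence(p\nabla f).
\]
For $p\equiv1$ it is the Laplace--Beltrami operator, with Neumann conditions if there is a boundary. We write $0=\lambda_1(\M)<\lambda_2(\M)\le\cdots$ and $0=\lambda_1(\Gamma)\le\dots\le\lambda_n(\Gamma)$ for the eigenvalues.

Between the two lies a nonlocal operator. There is a positive continuous function $a$ with
\begin{equation}\label{eq:sink}
 \frac1{a(x)}=\int\eta(x,y)a(y)\,d\mu(y),\qquad x\in\M .
\end{equation}
Indeed, $a\mapsto1/\int\eta(\cdot,y)a(y)d\mu(y)$ is a strict contraction in Hilbert's projective metric \cite{Birk}, and a suitable point of its fixed ray solves \eqref{eq:sink}. Set
\[
 w(x,y)=a(x)a(y)\eta(x,y),\qquad Pf(x)=\int w(x,y)f(y)\,d\mu(y),\qquad \Delta_h=\frac{I-P}{h^2}.
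\]
The same construction gives an operator $\Delta_h^Y$ on any compact metric space $(Y,d_Y)$ with a probability measure $\mu_Y$. For the sample with its empirical measure, this operator is $\Delta_\Gamma$.

\subsection{Main results}

\subsubsection{Convergence of eigenvalues and transportation estimates}

\begin{theorem}\label{thm:rate}
Let $\beta>1$, $\diam\M\le D_0$ and $h=(\log n/n)^{1/(N+2)}$. With probability at least $1-n^{-\beta}$,
\[
 \frac{|\lambda_k(\Gamma)-\lambda_k(\M)|}{\lambda_k(\M)}\le C\sqrt{1+\lambda_k(\M)}\,\Big(\frac{\log n}{n}\Big)^{\frac1{N+2}}
\]
for all $k\ge2$ with $h\sqrt{1+\lambda_k(\M)}\le c$. The constants $C,c>0$ depend only on $N,K,D_0,\alpha,L_p,\beta$.
\end{theorem}

This follows from a scale-invariant estimate that holds for every bandwidth. Put
\begin{equation}\label{eq:theta}
 v(h)=\inf_{x\in\M}\mu(B(x,h)),\qquad \delta=\sqrt{\frac{\log n}{n\,v(h)}},\qquad \theta_k=h\sqrt{\lambda_k(\M)+\Lambda}+\delta .
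\end{equation}
We also allow imperfect weights. Before the scaling, $\eta(x_j,x_l)$ may be replaced by any symmetric nonnegative array $\tilde\eta$ with
\begin{equation}\label{eq:omega}
 |\tilde\eta(x,y)-\eta(x,y)|\le\omega\, e^{-d(x,y)/h}\qquad\text{for } x,y\in X.
\end{equation}
The unperturbed graph has $\omega=0$.

\begin{theorem}\label{thm:eig}
Let $\beta>1$ and $h>0$. With probability at least $1-n^{-\beta}$ the following holds. For every $\tilde\eta$ satisfying \eqref{eq:omega} and every $k\ge2$ with $\theta_k+\omega\le c$, the doubly stochastic scaling exists and is unique, $k\le n$, and
\[
 \frac{|\lambda_k(\Gamma)-\lambda_k(\M)|}{\lambda_k(\M)}\le C(\theta_k+\omega).
\]
The constants $C,c>0$ depend only on $N,\alpha,\beta$.
\end{theorem}

\begin{remark}
The sampling error sees only the dimension at scale $h$. If $v(h)\gtrsim h^s$ at $h=(\log n/n)^{1/(s+2)}$, the rate is $(\log n/n)^{1/(s+2)}$, even when $N$ is much larger than $s$. As for \eqref{eq:omega}, deleting all edges longer than $Mh$ gives $\omega\le e^{2-M^2/8}$. Arbitrary symmetric errors of size $\sigma\le h$ in the distances give $\omega\le C\sigma/h$.
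\end{remark}

The geometric content of Theorem \ref{thm:eig} is the following deterministic statement.

\begin{theorem}\label{thm:bias}
There are $C,c>0$, depending only on $N$ and $\alpha$, such that if $Kh^2\le c$, then for all $\lambda>0$
\[
 \big\|\lambda(\lambda+\Delta_h)^{-1}-\lambda(\lambda+\Delta)^{-1}\big\|_{L^2(\mu)\to L^2(\mu)}\le Ch\sqrt{\lambda+\Lambda}.
\]
\end{theorem}

The estimate of \cite{GGHS} for arbitrary point clouds also has a counterpart. Call $(Y,d_Y,\mu_Y)$ \emph{$\veps$-close} to $(\M,d,\mu)$ if some coupling $\pi$ of $\mu$ and $\mu_Y$ satisfies $|d(x,x')-d_Y(y,y')|\le\veps$ for all $(x,y),(x',y')$ in its support. This is closeness in the $\infty$-Gromov--Wasserstein distance \cite{Mem}. For a point cloud in $\M$ one can take $\veps$ to be twice the $\infty$-transportation distance between $\mu$ and $\mu_n$.

\begin{theorem}\label{thm:det}
Let $Y$ be $\veps$-close to $\M$, let $k\geq2$, and suppose that $\theta=\veps/h+h\sqrt{\lambda_k(\M)+\Lambda}\le c$. Then $|\lambda_k(\Delta_h^Y)-\lambda_k(\M)|\le C\theta\lambda_k(\M)$, where $C,c>0$ depend only on $N$ and $\alpha$.
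\end{theorem}

Since $Y$ need not be finite, we obtain an effective form of the Cheeger--Colding theorem.

\begin{corollary}\label{cor:CC}
Let $\M,\M'$ be compact $\RCD(-K,N)$ probability spaces as above, with $p\equiv1$, and let $k\ge2$. If they are $\veps$-close and $\theta=\veps^{1/2}(\lambda_k(\M)+K)^{1/4}\le c(N)$, then
\[
 \frac{|\lambda_k(\M')-\lambda_k(\M)|}{\lambda_k(\M)}\le C(N)\,\theta .
\]
If $\diam\M\le D_0$ and their Gromov--Hausdorff--Prokhorov distance is less than $\sigma\le c(N,K,D_0)$, then they are $\veps$-close with $\veps=C(N,K,D_0)\sigma^{1/N}$.
\end{corollary}

\subsubsection{Convergence of eigenfunctions}

Let $\tau:\M\to X$ be a measurable map sending each point to a $\varrho$-nearest sample point. Thus $u\circ\tau$ is the Voronoi extension of $u:X\to\R$. Spectral gaps are not bounded below on our class, so we state the result for a spectral window.

\begin{theorem}\label{thm:vec}
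On the event of Theorem \ref{thm:eig}, and under its hypotheses, let $u$ be an eigenvector for $\lambda_k(\Gamma)$ with $\|u\|_n=1$, and let $0<\gamma\le1$. There is a unit vector $f$ in the span of the eigenfunctions of $\Delta$ with $|\lambda_j(\M)/\lambda_k(\M)-1|<\gamma$ such that
\[
 \|u\circ\tau-f\|\le C(\theta_k+\omega)/\gamma,
\]
where $C$ depends only on $N,\alpha,\beta$. If $\gamma$ is at most the relative gap at $\lambda_k(\M)$, then $f$ is an eigenfunction.
\end{theorem}

\subsubsection{Euclidean distances}

For convex bodies and their quotients by linear isometries, $d$ is computed directly from coordinates. On an unknown submanifold one observes chords instead.

\begin{theorem}\label{thm:ambient}
Let $N>2$. Let $\M$ be a smooth closed connected submanifold of a Euclidean space, with normalized volume $\m$, dimension at most $N$, Ricci curvature at least $-K$, diameter at most $D_0$ and second fundamental form $\II$. Suppose that $\varrho(x,y)=|x-y|$ satisfies \eqref{eq:rho}, and let $1\le q\le N$. Then Theorems \ref{thm:eig} and \ref{thm:vec} hold with $\theta_k$ replaced by
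\[
 \theta_k+\big(1+D_0\sqrt{\lambda_k(\M)+\Lambda}\,\big)\big(h\|\II\|_{L^q(\mu)}\big)^{q/N},
\]
and with constants that depend in addition on $A$ and $KD_0^2$.
\end{theorem}

For $q=N$ the rate of Theorem \ref{thm:rate} is unchanged. The case $q=1$ gives a polynomial rate under a chord-arc condition and an integral bound on $\II$ of the kind used in \cite{Aino}, without its bounds on sectional curvature and injectivity radius.

\subsection{Outline of the approach and discussion}

The following heuristic explains the choice of graph. Bochner's inequality makes the Hessian of a low eigenfunction small at scale $h$, in an averaged sense. A typical ball of radius $h$ then resembles a piece of a product $\R\times F$, with the eigenfunction as first coordinate \cite{CC}. The factor $F$ is unknown and need not look Euclidean. A Gaussian kernel factorizes on such a product, so the step along $\R$ has variance $2h^2$ whatever $F$ is. The doubly stochastic scaling makes $F$ contribute exactly its mass.

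The proof uses no splitting theorem. We differentiate \eqref{eq:sink} along $\nabla f$, as is common in entropic transport \cite{CP}, and integrate by parts against the Gaussian, as in Stein's identity. The unknown derivative of $a$ cancels between the two formulas (Lemma \ref{lem:identity}). What remains is controlled by Bochner's inequality and the segment inequality, a combination due to Cheeger and Colding \cite{CC}. The lower bound for eigenvalues in \cite{BIK,GGHS} requires an interpolation operator with a sharp energy constant. We avoid this by comparing resolvents.

Appendix \ref{sec:nec} proves the two negative statements made above. We do not claim that the exponent $1/(N+2)$ is optimal. On a fixed smooth model the rate in \cite{GLV} is faster, and we do not know whether the eigenvalue bias is $O(h^2)$ uniformly on our class.

\subsection{Outline}

Section \ref{sec:geom} collects the geometric tools. Section \ref{sec:scaling} studies the scaling and contains the only probabilistic estimate. Section \ref{sec:kernel} compares $\Delta_h$ with $\Delta$. Sections \ref{sec:eig} and \ref{sec:vec} treat eigenvalues and eigenfunctions.

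\subsection{Some estimates from metric geometry}\label{sec:geom}

Dividing $d$ and $\varrho$ by $h$ multiplies $K$, $\Lambda$ and the three Laplacians by $h^2$, and leaves $\delta,\omega,\theta_k$ unchanged. \emph{From here to the end of Section \ref{sec:vec} we therefore take $h=1$ and $K\le c$}, unless a bandwidth is specified. Constants $C,c$ depend only on $N,\alpha,A,\beta$, and $\varrho$ is any metric satisfying \eqref{eq:rho}. Put $\kappa=\sqrt{NK}$.

The space $\M$ is geodesic, $W^{1,2}(\M)$ is a separable Hilbert space containing the Lipschitz functions, and the chain and product rules hold. We use four further published facts.
\begin{enumerate}[(R1)]
\item (Bishop--Gromov \cite{Sturm}.) For $r\le r'$, $\m(B(x,r'))\le(r'/r)^Ne^{\kappa r'}\m(B(x,r))$.
\item (Measure contraction \cite{Sturm,GRS}.) For every $x$ and a.e.\ $y$ there is a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\M$ from $x$ to $y$. For Borel $H\ge0$ and $0<s\le1$,
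\[
 \int_{B(x,r)}H(\gamma_{xy}(s))\,d\m(y)\le s^{-N}e^{\kappa r}\int_{B(x,r)}H\,d\m .
\]
\item (Bochner \cite[Section 3.3]{Gigli}.) Let $\Delta_\m\geq0$ be the Laplacian of $\m$. Every $f\in\Dom(\Delta_\m)$ belongs to $H^{2,2}$, and $\int|\Hess f|^2d\m\le\int\big((\Delta_\m f)^2+K|\nabla f|^2\big)d\m$.
\item (Differentiation along geodesics \cite{GTa}.) Let $\boldsymbol\pi$ be a probability measure on geodesics that represents a $W_2$-geodesic with uniformly bounded densities. Let $\nabla\phi_s$ be its velocity field, given by Kantorovich potentials. For $f\in H^{2,2}$ the map $s\mapsto f(\gamma(s))$ is of class $C^2([0,1];L^2(\boldsymbol\pi))$. Its derivatives are $\langle\nabla f,\nabla\phi_s\rangle(\gamma(s))$ and $\Hess f(\nabla\phi_s,\nabla\phi_s)(\gamma(s))$.
\end{enumerate}
The map $x\mapsto\varrho(x,\cdot)^2$ is bounded and weakly continuous into $W^{1,2}$, hence strongly measurable. The same holds for $d(x,\cdot)^2$ and $\eta(x,\cdot)$. This provides jointly measurable versions of the gradients used below, and allows us to differentiate under integrals in $x$.

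\begin{proposition}\label{prop:taylor}
Let $f\in\Dom(\Delta)$. Then
\begin{equation}\label{eq:hess}
 \|\Hess f\|\le C\big(\|\Delta f\|+\sqrt{\Lambda D(f)}\big),
\end{equation}
and for a.e.\ $(x,y)$
\begin{equation}\label{eq:taylor}
 \Big|\tfrac12\langle\nabla f,\nabla d(x,\cdot)^2\rangle(y)-f(y)+f(x)\Big|\le d(x,y)^2\int_0^1|\Hess f|(\gamma_{xy}(s))\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Testing the equation for $\Delta f$ with $\varphi/p$, $\varphi\in W^{1,2}$, gives $f\in\Dom(\Delta_\m)$ and $\Delta_\m f=\Delta f+\langle\nabla\log p,\nabla f\rangle$. So (R3) yields \eqref{eq:hess}.

Let $\phi(s)=f(\gamma_{xy}(s))$. In the smooth case, \eqref{eq:taylor} is the inequality $|\phi'(1)-\phi(1)+\phi(0)|\le\int_0^1|\phi''|$. In general, fix $x$. The curves $\gamma_{xy}|_{[1/3,1]}$, with $y$ distributed by $\m$, represent part of the $W_2$-geodesic from $\delta_x$ to $\m$. Its densities are bounded by (R2), and its velocity at $s=1$ is $\frac12\nabla d(x,\cdot)^2$. By (R4) and Fubini, for a.e.\ $y$ the function $\phi$ agrees at $s=1$ and at a.e.\ $s\in[1/3,1]$ with a $W^{2,2}$ function satisfying
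\[
 \phi'(1)=\tfrac12\langle\nabla f,\nabla d(x,\cdot)^2\rangle(y),\qquad |\phi''(s)|\le d(x,y)^2|\Hess f|(\gamma_{xy}(s)).
\]
Exchanging $x$ and $y$ gives such a representative on $[0,2/3]$, equal to $f(x)$ at $0$. The two representatives coincide on the overlap, so the same inequality applies.
\end{proof}

Choose a maximal $1$-separated set $\{z_i\}$ and a Borel partition of $\M$ into cells with $B(z_i,1/2)\subset Q_i\subset B(z_i,1)$. Write $q_i=\mu(Q_i)$, $d_{ij}=d(z_i,z_j)$ and $V(x)=\mu(B(x,1))$. By (R1), $V$ is comparable to $q_i$ on $Q_i$, and $q_j\le C(1+d_{ij})^Ne^{\kappa d_{ij}}q_i$. Packing shows that at most $C(1+r)^Ne^{2\kappa r}$ centers lie within distance $r$ of a given point. Hence, whenever $4\kappa\le t\le1$,
\begin{equation}\label{eq:growth}
 q_j\le C_te^{td_{ij}}q_i,\qquad \sum_je^{-td_{ij}}\le C_t .
\end{equation}
We always assume $\kappa\le1/32$. One smaller value of $t$ will be needed in Lemma \ref{lem:stab}.

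Call a measure $\nu$ \emph{regular} if $q_i/2\le\nu(Q_i)\le2q_i$ for all $i$. Define
\begin{equation}\label{eq:G}
 G(x,y)=\frac{e^{-d(x,y)}}{\sqrt{V(x)V(y)}} .
\end{equation}
Summing over cells and using \eqref{eq:growth}, we get for regular $\nu$
\begin{equation}\label{eq:schur}
 \sup_{x\in\M}\int e^{d(x,y)/2}G(x,y)\,d\nu(y)\le C .
\end{equation}
By Schur's test, a kernel dominated by $e^{d/2}G$ has norm at most $C$ between the $L^2$ spaces of any two regular measures. We shall use the segment inequality of \cite{CC} in the following form.

\begin{proposition}\label{prop:seg}
For every Borel $H\ge0$,
\[
 \iint G(x,y)\int_0^1H(\gamma_{xy}(s))\,ds\,d\mu(x)d\mu(y)\le C\int H\,d\mu .
\]
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $s\ge1/2$. We have $G(x,y)\le Ce^{-3d(x,y)/4}/V(x)$. Splitting according to $l-1\le d(x,y)<l$ and using (R2) bounds the integral by
\[
 C\sum_{l\ge1}e^{(\kappa-3/4)l}\int H(z)\int_{B(z,l)}\frac{d\mu(x)}{V(x)}\,d\mu(z).
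\]
The innermost integral is at most $C$ times the number of cells meeting $B(z,l)$, hence at most $Ce^{l/4}$. The series converges.
\end{proof}

\section{The doubly stochastic scaling}\label{sec:scaling}

\begin{lemma}\label{lem:a}
We have $cV^{-1/2}\le a\le CV^{-1/2}$. Consequently $(1+d)^{2N+4}w\le CG$, and $w(x,y)\ge c/q_i$ when $x\in Q_i$ and $d(x,y)\le5$.
\end{lemma}

\begin{proof}
Since $\eta\ge e^{-1}$ on $Q_i\times Q_i$,
\[
 q_i=\int_{Q_i}\int_\M w\,d\mu\,d\mu\ge e^{-1}\Big(\int_{Q_i}a\,d\mu\Big)^2 .
\]
Let $x\in Q_i$. From \eqref{eq:sink}, $\eta\le Ce^{-d}$ and \eqref{eq:growth} we obtain $1/a(x)\le C\sum_je^{-d_{ij}}\sqrt{q_j}\le C\sqrt{q_i}$. Inserting this lower bound for $a$ into \eqref{eq:sink} gives $1/a(x)\ge e^{-1}\int_{Q_i}a\,d\mu\ge c\sqrt{q_i}$. The bounds on $w$ follow from $e^{-d^2/4}\le\eta\le e^{-d^2/(4A^2)}$.
\end{proof}

For regular $\nu$ and $u\in L^2(\nu)$, let $u_i$ be the $\nu$-mean of $u$ on $Q_i$, and let $\bar u=\sum_iu_i1_{Q_i}$. Define
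\[
 E_\nu(u)=\frac12\iint w(x,y)|u(x)-u(y)|^2d\nu\,d\nu,\qquad o_u(x)=\int G(x,y)|u(y)-\bar u(x)|\,d\nu(y).
\]
Both $\bar u$ and $o_u$ are defined on all of $\M$. We abbreviate $E=E_\mu$ and $E_n=E_{\mu_n}$, and use the same letters for the bilinear forms. Note that $E(u)=\langle u,(I-P)u\rangle$. The next lemma is a chaining estimate of the type used in \cite{CSC}.

\begin{lemma}\label{lem:chain}
Let $\nu,\nu',\nu''$ be regular and $u\in L^2(\nu)$. Each of
\[
 \|u-\bar u\|_\nu^2,\qquad\iint G|\bar u(x)-\bar u(y)|^2d\nu'd\nu'',\qquad\iint G|u(x)-u(y)|^2d\nu\,d\nu,\qquad\|o_u\|_{\nu'}^2
\]
is at most $CE_\nu(u)$.
\end{lemma}

\begin{proof}
Jensen's inequality and the lower bound on $w$ give
\begin{equation}\label{eq:near}
 \|u-\bar u\|_\nu^2+\sum_{d_{ll'}\le3}q_l|u_l-u_{l'}|^2\le CE_\nu(u).
\end{equation}
The second quantity is at most $C\sum_{i,j}e^{-d_{ij}}\sqrt{q_iq_j}\,|u_i-u_j|^2$. Take points with spacing at most $1$ on a geodesic from $z_i$ to $z_j$, list their cells, and erase loops. This gives a chain of at most $1+d_{ij}$ steps $(l,l')$, each with $d_{ll'}\le3$ and $d_{il}+d_{lj}\le d_{ij}+2$. Apply the Cauchy--Schwarz inequality along the chain. By \eqref{eq:growth}, the pair $(i,j)$ contributes to $|u_l-u_{l'}|^2$ a coefficient of at most
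\[
 (1+d_{ij})e^{-d_{ij}}\sqrt{q_iq_j}\le Cq_l\,e^{-(d_{il}+d_{lj})/2}.
\]
The sum over $i,j$ is at most $Cq_l$, so \eqref{eq:near} applies. The last two bounds follow from the first two by the triangle inequality, Cauchy--Schwarz and \eqref{eq:schur}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\nu$ be regular, with $\sup_x|\int w(x,y)d\nu(y)-1|\le\sigma$. Let $\tilde\eta\ge0$ be symmetric, with $|\tilde\eta-\eta|\le\omega e^{-d}$ on the support of $\nu\otimes\nu$. Let $\tilde P$ be the operator on $L^2(\nu)$ with kernel $W(x,y)=a(x)a(y)\tilde\eta(x,y)$. If $\sigma+\omega\le c$, the following hold.
\begin{enumerate}[(i)]
\item $(I+\tilde P)^{-1}$ has norm at most $C$ on $L^2(\nu)$ and on $L^\infty(\nu)$.
\item Among functions with bounded logarithm there is a unique $\tilde a$ for which $\tilde w(x,y)=\tilde a(x)\tilde a(y)\tilde\eta(x,y)$ is doubly stochastic for $\nu$. Moreover $|\tilde w-w|\le C(\sigma+\omega)G$.
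\item The form $\tilde E$ obtained from $E_\nu$ by replacing $w$ with $\tilde w$ satisfies
\[
 |\tilde E(u,u')-E_\nu(u,u')|\le C(\sigma+\omega)E_\nu(u)^{1/2}E_\nu(u')^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0\le W\le CG$, and $W\ge c/q_i$ on $Q_i\times Q_i$. The row sums $r=\tilde P1$ satisfy $|r-1|\le C(\sigma+\omega)$. Since $\iint_{Q_i\times Q_i}(u(x)+u(y))^2d\nu d\nu\ge2\nu(Q_i)\int_{Q_i}u^2d\nu$,
\[
 \langle u,(I+\tilde P)u\rangle_\nu=\frac12\iint W(u(x)+u(y))^2d\nu\,d\nu+\int(1-r)u^2d\nu\ge c\|u\|_\nu^2 .
\]
For the $L^\infty$ bound we conjugate by exponential weights, following Combes and Thomas \cite{CT}. Let $\varphi=e^{-td(x_0,\cdot)}$ with $0<t\le1/4$. The kernel of $\varphi\tilde P\varphi^{-1}-\tilde P$ is dominated by $Cte^{d/2}G$, so its norm is at most $Ct$. Fix $t$ small enough that $I+\varphi\tilde P\varphi^{-1}$ has an inverse of norm at most $C$, and then require $4\kappa\le t$. If $(I+\tilde P)u=f$, then \eqref{eq:growth} gives
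\[
 \|\varphi u\|_\nu\le C\|\varphi f\|_\nu\le CV(x_0)^{1/2}\|f\|_\infty,\qquad \|W(x_0,\cdot)/\varphi\|_\nu\le CV(x_0)^{-1/2}.
\]
Thus $|\tilde Pu(x_0)|\le C\|f\|_\infty$, and $u=f-\tilde Pu$ obeys the same bound.

(ii) The function $\tilde a=(1+g)a$ is a doubly stochastic scaling exactly when
\[
 g=(I+\tilde P)^{-1}\big[(1-r)(1+g)-g\,\tilde Pg\big].
\]
By (i), the right side is a contraction of a ball of radius $C(\sigma+\omega)$ in $L^\infty(\nu)$. Its fixed point gives existence and the bound on $\tilde w-w$. If $e^\phi\tilde a$ is another scaling, the equality of the marginals gives
\[
 \iint\tilde w(x,y)\big(e^{\phi(x)+\phi(y)}-1\big)\big(\phi(x)+\phi(y)\big)\,d\nu\,d\nu=0 .
\]
The integrand is nonnegative. So $\phi(x)+\phi(y)=0$ a.e.\ on each $Q_i\times Q_i$, and $\phi=0$.

(iii) Combine (ii), the Cauchy--Schwarz inequality and Lemma \ref{lem:chain}.
\end{proof}

\begin{remark}\label{rem:lift}
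The proofs of Lemmas \ref{lem:chain} and \ref{lem:stab} apply unchanged to a measure $\nu$ on $\M\times Y$ with regular first marginal. The cells and the functions $d,\eta,a,w,G$ are then pulled back from $\M$, while $u$ and $\tilde\eta$ may depend on both coordinates.
\end{remark}

Randomness enters only through the next lemma. Write $\xi=\mu_n-\mu$.

\begin{lemma}\label{lem:conc}
Suppose $\delta\le1$. With probability at least $1-n^{-\beta}$, for all $i$ and all $x,z\in\M$,
\begin{equation}\label{eq:conc}
 |\xi(Q_i)|\le C\delta q_i,\qquad \Big|\int_{Q_i}w(x,y)w(y,z)\,d\xi(y)\Big|\le C\delta\int_{Q_i}G(x,y)G(y,z)\,d\mu(y).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:a}, the last integral is comparable to $a(x)a(z)e^{-d(x,z_i)-d(z,z_i)}$. It therefore suffices to show $|\int\Phi\,d\xi|\le C\delta$ for $\Phi=1_{Q_i}/q_i$ and for
\[
 \Phi_{i,x,z}(y)=1_{Q_i}(y)\,a(y)^2\,\eta(x,y)e^{d(x,z_i)}\,\eta(z,y)e^{d(z,z_i)} .
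\]
For $y\in Q_i$, the function $x\mapsto\eta(x,y)e^{d(x,z_i)}$ and its local Lipschitz constant are bounded by $C$. As $\M$ is geodesic, it is $C$-Lipschitz. Thus $0\le\Phi\le C1_{Q_i}/q_i$, and moving $x,z$ by at most $\delta$ changes $\Phi_{i,x,z}$ by at most $C\delta1_{Q_i}/q_i$.

Put $v=v(1)$. Each $\Phi$ has supremum and variance at most $C/v$. For $M\ge1$, Bernstein's inequality gives
\[
 \mathbb P\Big(\Big|\int\Phi\,d\xi\Big|>M\delta\Big)\le2\exp\Big(-\frac{c\,nvM^2\delta^2}{1+M\delta}\Big)\le2n^{-cM/2}.
\]
Since $1/v\le n$ and $\delta\ge n^{-1/2}$, there are at most $Cn$ cells, and $\M$ has a $\delta$-net with at most $C\delta^{-N}/v\le Cn^{1+N/2}$ points. Take $M$ large and apply a union bound over the cells and over $x,z$ in the net. The first bound in \eqref{eq:conc} and the Lipschitz estimate extend the conclusion to all $x,z$.
\end{proof}

\section{Kernel-based approximation of the Laplacian}\label{sec:kernel}

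For $f\in\Dom(\Delta)$ define
\[
 Z(x,y)=\tfrac12\langle\nabla f,\nabla\varrho(x,\cdot)^2\rangle(y),\qquad T_f(x,y)=Z(x,y)-f(y)+f(x).
\]
Let $\|T_f\|_w$ be the $L^2$ norm of $T_f$ for the probability measure $w\,d\mu\,d\mu$.

\begin{lemma}\label{lem:identity}
For all $f\in\Dom(\Delta)$ and $u\in L^2(\mu)$,
\begin{equation}\label{eq:identity}
 \langle u,(I-P^2)f\rangle-2\langle Pu,\Delta f\rangle=\iint T_f(x,y)\big(u(x)-Pu(y)\big)w(x,y)\,d\mu\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sink}, $\log a$ is Lipschitz, so $g=\langle\nabla f,\nabla\log a\rangle$ belongs to $L^2(\mu)$. Put
\[
 t_1(y)=\int T_f(x,y)w(x,y)\,d\mu(x),\qquad t_2(x)=\int T_f(x,y)w(x,y)\,d\mu(y).
\]
Because the kernel is Gaussian, $\langle\nabla f,\nabla\eta(x,\cdot)\rangle(y)=-\frac12Z(x,y)\eta(x,y)$. Differentiating $1/a(y)=\int\eta(x,y)a(x)d\mu(x)$ along $\nabla f$ therefore gives
\begin{equation}\label{eq:stein1}
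 2g(y)=\int Z(x,y)w(x,y)\,d\mu(x)=(I-P)f(y)+t_1(y).
\end{equation}
Testing the equation for $\Delta f$ with the Lipschitz function $w(x,\cdot)$ gives
\begin{equation}\label{eq:stein2}
 2P\Delta f(x)=\int\big(2g(y)-Z(x,y)\big)w(x,y)\,d\mu(y)=2Pg(x)+(I-P)f(x)-t_2(x).
\end{equation}
Substituting \eqref{eq:stein1} into \eqref{eq:stein2} eliminates $g$ and leaves
\[
 (I-P^2)f-2P\Delta f=t_2-Pt_1 .
\]
Now take the inner product with $u$ and use the symmetry of $P$.
\end{proof}

\begin{lemma}\label{lem:consist}
For all $f\in\Dom(\Delta)$ and $\psi\in L^2(\mu)$,
\[
 |E(\psi,f)-\langle\psi,\Delta f\rangle|\le CE(\psi)^{1/2}\big(\|T_f\|_w+\|\Delta f\|\big).
\]
\end{lemma}

\begin{proof}
The operator $P$ is a self-adjoint contraction. By Lemma \ref{lem:stab}(i) with $\nu=\mu$, its spectrum lies in $[-1+c,1]$. Take $u=(I+P)^{-1}\psi$ in \eqref{eq:identity}. As $2Pu=\psi-(I-P)u$, the left side equals
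\[
 E(\psi,f)-\langle\psi,\Delta f\rangle+\langle(I-P)u,\Delta f\rangle .
\]
The spectral theorem gives $\|(I-P)u\|^2\le CE(\psi)$ and
\[
 \iint|u(x)-Pu(y)|^2w\,d\mu\,d\mu=\|u\|^2-\|Pu\|^2=\langle\psi,(I+P)^{-1}(I-P)\psi\rangle\le CE(\psi).
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Given $\lambda>0$, let $R$, $R_h$ and $R_\Gamma$ denote $\lambda(\lambda+B)^{-1}$ for $B=\Delta$, $\Delta_h$ and $\Delta_\Gamma$. For any self-adjoint $B\ge0$ and any unit vector $u'$, the vector $u=\lambda(\lambda+B)^{-1}u'$ satisfies
\begin{equation}\label{eq:res}
 \|u\|\le1,\qquad\langle u,Bu\rangle\le\lambda,\qquad\|Bu\|\le\lambda .
\end{equation}
If $f=Rf'$ and $\psi=R_h\psi'$, then $\langle\psi',(R-R_h)f'\rangle=\lambda^{-1}\big(E(\psi,f)-\langle\psi,\Delta f\rangle\big)$. Hence Lemma \ref{lem:consist} yields
\begin{equation}\label{eq:resdiff}
 \|R-R_h\|\le C\sqrt\lambda+C\lambda^{-1/2}\sup_{\|f'\|=1}\|T_{Rf'}\|_w .
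\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Here $\varrho=d$. By \eqref{eq:taylor}, Jensen's inequality, the bound $d^4w\le CG$ and Proposition \ref{prop:seg}, we have $\|T_f\|_w\le C\|\Hess f\|$. For $f=Rf'$ with $\|f'\|=1$, \eqref{eq:hess} and \eqref{eq:res} give $\|\Hess f\|\le C\sqrt{\lambda(\lambda+\Lambda)}$. Thus \eqref{eq:resdiff} gives $\|R-R_h\|\le C\sqrt{\lambda+\Lambda}$, which is the theorem for $h=1$.
\end{proof}

\begin{lemma}\label{lem:ambient}
In the setting of Theorem \ref{thm:ambient}, with $C$ depending also on $KD_0^2$,
\[
 \|R-R_h\|\le C\sqrt{\lambda+\Lambda}+C\big(1+D_0\sqrt{\lambda+\Lambda}\,\big)\|\II\|_{L^q(\mu)}^{q/N}.
\]
\end{lemma}

\begin{proof}
Now $Z(x,y)=\langle\nabla f(y),y-x\rangle$, while the first term in \eqref{eq:taylor} is $\langle\nabla f(y),\dot\gamma_{xy}(1)\rangle$. They differ by at most $|\nabla f(y)|\,\zeta(x,y)$, where
\[
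 \zeta(x,y)=\int_0^1|\dot\gamma_{xy}(s)-\dot\gamma_{xy}(1)|\,ds\le\min\Big\{2d(x,y),\ d(x,y)^2\int_0^1|\II|(\gamma_{xy}(s))\,ds\Big\}.
\]
Thus $\zeta^N\le Cd^{N+q}\int_0^1|\II|^q(\gamma_{xy}(s))ds$, and Proposition \ref{prop:seg} gives $\iint\zeta^Nw\,d\mu\,d\mu\le C\|\II\|_{L^q(\mu)}^q$. Since $w\,d\mu\,d\mu$ has marginals $\mu$, H\"older's inequality shows that
\[
 \|T_f\|_w\le C\|\Hess f\|+C\|\II\|_{L^q(\mu)}^{q/N}\|\nabla f\|_{L^{2N/(N-2)}(\mu)} .
\]
The Sobolev inequality $\|g\|_{L^{2N/(N-2)}(\mu)}\le C(\|g\|+D_0\|\nabla g\|)$ holds with $C=C(N,\alpha,KD_0^2)$ \cite{SC}. Apply it to $g=|\nabla f|$, for which $|\nabla g|\le|\Hess f|$. For $f=Rf'$ with $\|f'\|=1$, it bounds the last norm by $C\sqrt\lambda(1+D_0\sqrt{\lambda+\Lambda})$. Conclude with \eqref{eq:resdiff}.
\end{proof}

\section{Convergence of eigenvalues}\label{sec:eig}

Assume $\delta+\omega\le c$ and work on the event \eqref{eq:conc}, on which $\mu_n$ is regular. Write $\mathsf G\psi(y)=\int G(y,z)\psi(z)d\mu(z)$. For $\psi\in L^2(\mu)$ and $t\in\R$ we have $P\psi-t=P(\psi-t)$ at every point. So \eqref{eq:conc} gives, for every $x\in\M$,
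\begin{equation}\label{eq:star}
 \Big|\int_{Q_i}w(x,y)\big(P\psi(y)-t\big)\,d\xi(y)\Big|\le C\delta\int_{Q_i}G(x,y)\,\mathsf G|\psi-t|(y)\,d\mu(y).
\end{equation}
We record three consequences, all with $t=0$:
\begin{equation}\label{eq:three}
 \Big|\int w(x,y)\,d\xi(y)\Big|\le C\delta,\quad\ \Big|\int_{Q_i}P\psi\,d\xi\Big|\le C\delta\int_{Q_i}\mathsf G|\psi|\,d\mu,\quad\ \Big|\int(P\psi)^2d\xi\Big|\le C\delta\|\psi\|^2 .
\end{equation}
For the first, take $\psi=1$ and sum over $i$. For the second, integrate against $d\mu(x)$. For the third, integrate against $\psi(x)d\mu(x)$ and sum over $i$.

By the first bound, Lemma \ref{lem:stab} applies to $\nu=\mu_n$ with $\sigma=C\delta$. The graph is therefore well defined, its weights are $\tilde w$, and $b=\tilde E$. In particular $E_n(u)\le2b(u,u)$.

Define the discretization operator $S:L^2(\mu)\to L^2(\mu_n)$ by $S\psi=(P\psi)|_X$. Its adjoint is $S^*u(x)=\int w(x,y)u(y)d\mu_n(y)$, and $\|S\|\le C$ by \eqref{eq:schur}. Below, $\bar\psi$ and $o_\psi$ refer to $\mu$, while $\bar u$ and $o_u$ refer to $\mu_n$.

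\begin{lemma}\label{lem:iso}
For $\psi\in L^2(\mu)$ and $u\in L^2(\mu_n)$,
\begin{align*}
 \big|\|S\psi\|_n-\|\psi\|\big|&\le C\big(\delta\|\psi\|+E(\psi)^{1/2}\big),\\
 \|S^*u-\bar u\|+\big|\|S^*u\|-\|u\|_n\big|&\le C\big(\delta\|u\|_n+E_n(u)^{1/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
We have $0\le\|\psi\|^2-\|P\psi\|^2\le2E(\psi)\le C\|\psi\|E(\psi)^{1/2}$. Add the third bound in \eqref{eq:three} and divide by $\|S\psi\|_n+\|\psi\|$ to get the first claim. The first bound in \eqref{eq:three} gives $|S^*u-\bar u|\le C(o_u+\delta|\bar u|)$ pointwise. Moreover $\|\bar u\|=(1+O(\delta))\|\bar u\|_n$ by \eqref{eq:conc}, and $\|\bar u\|_n\le\|u\|_n$. The second claim now follows from the bounds on $o_u$ and $u-\bar u$ in Lemma \ref{lem:chain}.
\end{proof}

In the original units, the pointwise sampling error of $\Delta_\Gamma$ is of order $\delta/h$. The next lemma uses antisymmetry to remove the factor $1/h$.

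\begin{lemma}\label{lem:inter}
For $\psi\in L^2(\mu)$ and $u\in L^2(\mu_n)$,
\[
 |b(u,S\psi)-\langle u,S\Delta_h\psi\rangle_n|\le C(\delta+\omega)\big(E_n(u)^{1/2}E(\psi)^{1/2}+\|u\|_n\|\Delta_h\psi\|\big).
\]
\end{lemma}

\begin{proof}
Put $F=P\psi$. Then $|F-\bar\psi|\le Co_\psi$, so Lemma \ref{lem:chain} gives $E_n(S\psi)\le CE(\psi)$. By Lemma \ref{lem:stab}(iii) we may replace $b$ with $E_n$. Let
\[
 \mathcal A(x,y)=w(x,y)\big(F(x)-F(y)\big),\qquad J_i(x)=\int_{Q_i}\mathcal A(x,y)\,d\xi(y),\qquad J=\sum_iJ_i .
\]
Since $\int\mathcal A(x,y)d\mu(y)=P\Delta_h\psi(x)$, the quantity to be estimated is
\[
 E_n(u,S\psi)-\langle u,S\Delta_h\psi\rangle_n=\langle u-\bar u,J\rangle_n+\langle\bar u,J\rangle_n .
\]
Taking $t=F(x)$ in \eqref{eq:star}, and passing from $\psi$ to $F(x)$ through $\bar\psi(y)$ and $\bar\psi(x)$, we get
\begin{equation}\label{eq:Ji}
 |J_i(x)|\le C\delta\int_{Q_i}G(x,y)\,\mathcal O(x,y)\,d\mu(y),\qquad \mathcal O(x,y)=o_\psi(x)+o_\psi(y)+|\bar\psi(x)-\bar\psi(y)| .
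\end{equation}
By Lemma \ref{lem:chain}, $\iint G\,\mathcal O^2d\nu(x)d\mu(y)\le CE(\psi)$ for every regular $\nu$. Hence $\|J\|_n\le C\delta E(\psi)^{1/2}$, and
\[
 |\langle u-\bar u,J\rangle_n|\le C\delta E_n(u)^{1/2}E(\psi)^{1/2}.
\]

For the other term, write $\mu_n=\mu+\xi$. Antisymmetry of $\mathcal A$ gives
\begin{align*}
 \int\bar uJ\,d\mu&=\iint\big(\bar u(x)-\bar u(y)\big)\mathcal A(x,y)\,d\mu(x)d\xi(y)-\int\bar u\,P\Delta_h\psi\,d\xi,\\
 \int\bar uJ\,d\xi&=\frac12\iint\big(\bar u(x)-\bar u(y)\big)\mathcal A(x,y)\,d\xi(x)d\xi(y).
\end{align*}
Adding these, with the regular measure $\nu=(\mu+\mu_n)/2$, we obtain
\[
 \langle\bar u,J\rangle_n=\int\sum_i\big(\bar u(x)-u_i\big)J_i(x)\,d\nu(x)-\sum_iu_i\int_{Q_i}P\Delta_h\psi\,d\xi .
\]
By \eqref{eq:Ji}, Cauchy--Schwarz and Lemma \ref{lem:chain}, the first term has absolute value at most
\[
 C\delta\iint G\,|\bar u(x)-\bar u(y)|\,\mathcal O\,d\nu(x)d\mu(y)\le C\delta E_n(u)^{1/2}E(\psi)^{1/2}.
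\]
By \eqref{eq:three}, the second has absolute value at most $C\delta\int|\bar u|\,\mathsf G|\Delta_h\psi|\,d\mu\le C\delta\|u\|_n\|\Delta_h\psi\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eig}, and of Theorem \ref{thm:ambient} for eigenvalues]
Take $\lambda=\lambda_k(\M)$ and set
\[
 \theta=\delta+\omega+\sqrt\lambda+\|R-R_h\| .
\]
By Theorem \ref{thm:bias}, respectively Lemma \ref{lem:ambient}, $\theta$ is at most a constant times the error asserted in the theorem. For $u=R_\Gamma u'$ and $\psi=R_h\psi'$,
\[
 \langle u',(SR_h-R_\Gamma S)\psi'\rangle_n=\lambda^{-1}\big(b(u,S\psi)-\langle u,S\Delta_h\psi\rangle_n\big).
\]
Lemma \ref{lem:inter} and \eqref{eq:res} give $\|SR_h-R_\Gamma S\|\le C(\delta+\omega)$. Therefore
\begin{equation}\label{eq:inter}
 \|SR-R_\Gamma S\|\le C\theta .
\end{equation}
Apply Lemma \ref{lem:iso} to $R_h\psi'$ and $R_\Gamma u'$, and then replace $R_h$ with $R$. For unit vectors $\psi',u'$ this gives
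\[
 \big|\|SR\psi'\|_n-\|R\psi'\|\big|\le C\theta,\qquad\big|\|S^*R_\Gamma u'\|-\|R_\Gamma u'\|_n\big|\le C\theta .
\]
Let $s_k$ denote the $k$-th largest singular value, taken to be zero beyond the rank. By its max--min characterization, consecutive terms in the list
\[
 \tfrac12=s_k(R),\qquad s_k(SR),\qquad s_k(R_\Gamma S)=s_k(S^*R_\Gamma),\qquad s_k(R_\Gamma)
\]
differ by at most $C\theta$. For small $\theta$ it follows that $k\le n$ and $|\lambda/(\lambda+\lambda_k(\Gamma))-1/2|\le C\theta$. Hence $|\lambda_k(\Gamma)/\lambda-1|\le C\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
In the original units, (R1) gives $v(h)\ge c(N,K,D_0,\alpha)h^N$ for $h\le1$. The stated bandwidth therefore satisfies $\delta\le Ch$, and Theorem \ref{thm:eig} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Theorem \ref{thm:bias} with $\lambda=\lambda_k(\M)$ and the min--max principle give $\lambda_k(\Delta_h)=(1+O(\theta))\lambda_k(\M)\le1/2$. On $\M\times Y$, take $\nu=\pi$ and $\tilde\eta=e^{-d_Y^2/4}$. On the support of $\pi\otimes\pi$ we have $|\tilde\eta-\eta|\le C\veps e^{-d}$. By Remark \ref{rem:lift}, Lemma \ref{lem:stab} applies with $\sigma=0$ and $\omega=C\veps$. By uniqueness, $\tilde w$ is the pull-back of the doubly stochastic kernel of $Y$. Thus the operators of the forms $E_\pi$ and $\tilde E$ on $L^2(\pi)$ are unitarily equivalent to $\Delta_h\oplus I$ and $\Delta_h^Y\oplus I$. By Lemma \ref{lem:stab}(iii), their $k$-th min--max values have ratio $1+O(\veps)$. Both are less than $1$, so they equal $\lambda_k(\Delta_h)$ and $\lambda_k(\Delta_h^Y)$.
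\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CC}]
Put $\lambda=\lambda_k(\M)$ and $h=\veps^{1/2}(\lambda+K)^{-1/4}$. Theorem \ref{thm:det} gives $\lambda_k(\Delta_h^{\M'})=(1+O(\theta))\lambda$. Theorem \ref{thm:bias} on $\M'$, with the same $\lambda$, then gives $\lambda/(\lambda+\lambda_k(\M'))=1/2+O(\theta)$. This proves the first claim.

For the second, embed both spaces in one metric space so that their Hausdorff distance, and the Prokhorov distance of their measures $\mu,\mu'$, are less than $\sigma$. By (R1) there is $r\le C\sigma^{1/N}$ with $v(r)\ge\sigma$. Let $F\subset\M'$ be closed and nonempty, and let $F^t$ be its closed $t$-neighborhood. The function $\dist(\cdot,F)$ takes a value below $\sigma$ on the connected set $\M$. So either $\M\subset F^{\sigma+r}$, or $\dist(x,F)=\sigma+r$ for some $x\in\M$. In the second case $B(x,r)\subset F^{\sigma+2r}\setminus F^\sigma$, and
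\[
 \mu'(F)\le\mu(F^\sigma)+\sigma\le\mu(F^{\sigma+2r}).
\]
In the first case $\mu'(F)\le\mu(F^{\sigma+2r})$ is trivial. Strassen's theorem \cite{Str} now gives a coupling that moves points by at most $\sigma+2r$. We may take $\veps=2\sigma+4r$.
\end{proof}

\section{Approximation of eigenfunctions}\label{sec:vec}

\begin{proof}[Proof of Theorem \ref{thm:vec}, and of Theorem \ref{thm:ambient} for eigenfunctions]
Keep $\lambda$ and $\theta$ from the proof of Theorem \ref{thm:eig}. We know that $R_\Gamma u=(1/2+O(\theta))u$ and $E_n(u)\le C\lambda$. The adjoint of \eqref{eq:inter} and Lemma \ref{lem:iso} give
\[
 \|(R-\tfrac12)S^*u\|\le C\theta,\qquad\|S^*u\|=1+O(\theta),\qquad\|S^*u-\bar u\|\le C\theta .
\]
Let $\Pi$ be the spectral projection of $\Delta$ onto the window in the theorem. Outside the window, $|\lambda/(\lambda+\lambda_j(\M))-1/2|\ge\gamma/6$. Hence $\|(I-\Pi)S^*u\|\le C\theta/\gamma$. Choose a unit vector $f$ in the range of $\Pi$ with $\Pi S^*u=\|\Pi S^*u\|f$. Then $\|\bar u-f\|\le C\theta/\gamma$.

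It remains to compare $\bar u$ with $u\circ\tau$. Every cell contains a sample point, so $d(x,\tau(x))\le2A$. Consequently $\tilde w(\tau(x),y)\le CG(x,y)$. The eigenvalue equation at $\tau(x)$ reads
\[
 (1-\lambda_k(\Gamma))\big(u(\tau(x))-\bar u(x)\big)=\int\tilde w(\tau(x),y)\big(u(y)-\bar u(x)\big)\,d\mu_n(y)+\lambda_k(\Gamma)\bar u(x).
\]
As $\lambda_k(\Gamma)\le2\lambda\le1/2$, we get $|u\circ\tau-\bar u|\le C(o_u+\lambda|\bar u|)$. Lemma \ref{lem:chain} then gives $\|u\circ\tau-\bar u\|\le C\sqrt\lambda\le C\theta$.
\end{proof}

\appendix
\section{Other kernels and normalizations}\label{sec:nec}

Both statements below concern the bias, so no amount of data removes the obstruction.

Let $\chi:[0,\infty)\to[0,\infty)$ be nonincreasing, with $0<\int_0^\infty t\chi(t)dt<\infty$. On the flat torus $\mathbb T_\epsilon=\R/\Z\times\R/\epsilon\Z$, let $P_{\chi,h}$ be the Markov operator with kernel proportional to $\chi(d^2/h^2)$. It is automatically doubly stochastic. For $0<\epsilon\le1$ we have $\lambda_2(\mathbb T_\epsilon)=4\pi^2$.

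\begin{proposition}
Suppose there are numbers $s_h>0$ such that $\lambda_2(I-P_{\chi,h})/s_h\to4\pi^2$ as $h\to0$, uniformly in $\epsilon\in(0,1]$. Then $\chi(t)=Ce^{-t/(4\sigma)}$ for all $t>0$ and some $C,\sigma>0$.
\end{proposition}

\begin{proof}
Fix $r>0$ and take $\epsilon=2rh$. Let $\nu$ be the probability measure on $\R\times[-r,r]$ with density proportional to $\chi(|y|^2)$, and let $\nu_h$ be $\nu$ conditioned on $|y_1|\le1/(2h)$. The eigenvalues of $P_{\chi,h}$ are the Fourier coefficients $\hat\nu_h(\zeta)$ with $\zeta\in2\pi h\Z\times(\pi/r)\Z$. The functions $\hat\nu_h$ converge uniformly to $\hat\nu$, which stays away from $1$ outside any neighborhood of $0$. Also $1-\hat\nu_h(\zeta_1,0)=(\frac12\int y_1^2d\nu+o(1))\zeta_1^2$ as $h,\zeta_1\to0$. Thus
\[
 h^{-2}\lambda_2(I-P_{\chi,h})\to2\pi^2\int y_1^2\,d\nu .
\]
By hypothesis, $2\sigma:=\int y_1^2d\nu$ does not depend on $r$. So $\int_{|y_2|\le r}(y_1^2-2\sigma)\chi(|y|^2)dy=0$ for all $r$. Differentiating in $r$ gives $B_+=2\sigma B_-$ a.e., where
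\[
 B_\pm(t)=\int_t^\infty\chi(s)(s-t)^{\pm1/2}ds .
\]
By Fubini, $2B_+(t)=\int_t^\infty B_-$. Hence $B_+$, and a.e.\ $B_-$, are multiples of $e^{-t/(4\sigma)}$. Finally $\int_t^\infty B_-(s)(s-t)^{-1/2}ds=\pi\int_t^\infty\chi$, so the same is true of $\chi$.
\end{proof}

In particular, no compactly supported kernel admits a bias bound that is uniform under collapse, even on flat surfaces.

Now keep the Gaussian kernel and put $q(x)=\int\eta(x,y)d\mu(y)$. Diffusion maps use the Markov operator of the weights $\eta(x,y)q(x)^{-t}q(y)^{-t}$. On a fixed manifold the limit is the Laplacian with weight $p^{2-2t}$ \cite{CL}, so only $t=1/2$ has the limit $\Delta$ for all $p$. Denote that Markov operator by $P_{1/2,h}$.

\begin{proposition}
There are planar convex bodies $\M_h$ of bounded diameter, with the uniform measure, such that
\[
 \limsup_{h\to0}h^{-2}\lambda_2(I-P_{1/2,h})<\lim_{h\to0}\lambda_2(\M_h)<\infty .
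\]
\end{proposition}

\begin{proof}
For a smooth positive weight $\phi$ on $[0,1]$, let $\lambda_2[\phi]$ be the first nonzero Neumann eigenvalue of $u\mapsto-\phi^{-1}(\phi u')'$. For smooth, positive and concave $r$, put
\[
 \M_h=\{(s,hy):0\le s\le1,\ |y|\le r(s)\}.
\]
This space is $O(h)$-close to $[0,1]$ with density proportional to $r$, and both are $\RCD(0,2)$. By Corollary \ref{cor:CC}, $\lambda_2(\M_h)\to\lambda_2[r]$. For $\ell>0$ define
\[
 q_\ell(y)=\int_{-\ell}^\ell e^{-(y-y')^2/4}dy',\qquad W(\ell)=\int_{-\ell}^\ell\int_{-\ell}^\ell\frac{e^{-(y-y')^2/4}}{\sqrt{q_\ell(y)q_\ell(y')}}\,dy\,dy' .
\]
Evaluate the Rayleigh quotient of $h^{-2}(I-P_{1/2,h})$ on a smooth function $u(s)$. After the substitution $s'=s+hz$, dominated convergence shows that it tends to $\int u'^2W(r)ds/\int u^2W(r)ds$. The convergence is uniform on finite-dimensional spaces of such functions. By min--max, the upper limit in the proposition is at most $\lambda_2[W\circ r]$.

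Since $q_\ell$ is not constant, the inequality of arithmetic and geometric means gives $W(\ell)<2\ell$. On the other hand, $W(\ell)/(2\ell)\to1$ as $\ell\to0$. Hence $\vartheta=\ell_0W'(\ell_0)/W(\ell_0)<1$ for some $\ell_0>0$. Take $r(s)=\ell_0(1+\epsilon s(1-s))$ with $\epsilon>0$. The unperturbed eigenfunction $u=\sqrt2\cos\pi s$ satisfies $\int_0^1s(1-s)(u'^2-\pi^2u^2)ds=1$. First-order perturbation of the simple eigenvalue $\pi^2$ therefore gives
\[
 \lambda_2[r]=\pi^2+\epsilon+O(\epsilon^2),\qquad\lambda_2[W\circ r]=\pi^2+\vartheta\epsilon+O(\epsilon^2).
\]
Any small $\epsilon$ proves the claim.
\end{proof}

\end{document}
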